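# On the value of stored samples: asymptotic optimality of incremental ML-APA for independent Gaussian regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine projection algorithm (APA) of order $P$ works with $P$ samples at a time. We ask how well any adaptive filter can do with that storage, if it may choose which samples to keep by any data-dependent rule, process them without computational limits, and carry $B$ further bits. We assume a response of length $L$ with an isotropic Gaussian prior, independent white Gaussian regressors, Gaussian noise, a fixed and known initial signal-to-noise ratio, and $P=O(L)$. The answer is the incremental maximum-likelihood APA (IML-APA) of Jalali, Nuzman and Sun, with its oracle replaced by an explicit regularization sequence. We find its learning curve to relative accuracy $O(1/L)$, uniformly in time. We then prove that if $B=o(L^2)$, no filter improves on this curve by more than a factor $1-o(1)$ at any time. In this model, therefore, selecting samples gains nothing to leading order over a sliding window. We also give in closed form the number of new samples that one stored sample saves.

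## I. Introduction

APA spends memory to gain speed: it keeps recent samples and reuses them in each update. Jalali, Nuzman and Sun [1] derived two versions of it from maximum likelihood arguments. The block version, ML-APA, updates once every $P$ samples. They bound its misalignment and compare it with offline least squares, which has access to every sample. The incremental version, IML-APA, updates at every step and uses only the newest error. It did slightly better in their experiments, but their theory does not cover it.

Offline least squares is out of reach of a filter that discards data. We therefore ask for the benchmark that matches the resources of APA. *What is the smallest misalignment attainable with $P$ stored samples, and which samples should be stored?* The question is of most interest when $P$ is comparable to $L$, because the buffer then changes the learning curve at leading order. We answer it for long filters, under the Gaussian data model used in the theorems of [1] and a Gaussian prior on the response.

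### A. Problem statement

Let
$$
y_t=\mathbf x_t^\top\mathbf w^*+z_t,\qquad \mathbf x_t\sim\mathcal N(0,I_L),\quad z_t\sim\mathcal N(0,1),\quad \mathbf w^*\sim\mathcal N(0,mI_L),\tag{1}
$$
where $m=a_0/L$ and all the $\mathbf x_t$, $z_t$ and $\mathbf w^*$ are independent. Unit variances are only a choice of scale. With them, $\|\mathbf w-\mathbf w^*\|^2$ is the normalized misalignment of [1], and $a_0$ is its initial mean. Throughout, $a_0>0$ and $\bar\alpha>0$ are fixed and known, $L\ge2$, and $1\le P\le\bar\alpha L$.

A **$(P,B)$-filter** with horizon $T$ operates as follows.

- Just before time $t$, it holds a state and a buffer. The buffer contains the exact samples $(\mathbf x_u,y_u)$, $u\in\mathcal U_t$, and their indices, with $|\mathcal U_t|\le P-1$. Initially the state is fixed and $\mathcal U_1=\emptyset$.
- On receiving $(\mathbf x_t,y_t)$, it computes an estimate $\hat{\mathbf w}_t$, a new state, and a new set $\mathcal U_{t+1}\subseteq\mathcal U_t\cup\{t\}$. These are arbitrary measurable functions of $t$, the state, the buffer, the new sample, and an independent random seed $\omega$.
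- At each time up to $T$, the state takes countably many values and has entropy at most $B$ bits. Any memory of $B$ bits qualifies.

The filter uses a **sliding window** if it always keeps the $P-1$ most recent samples. The goal is to minimize $\mathrm E\|\hat{\mathbf w}_T-\mathbf w^*\|^2$.

### B. Related work and our contributions

Classical mean-square analyses of APA, such as [2], [3], handle the overlap between successive windows through simplifying assumptions. The theorems of [1] avoid the overlap by using disjoint blocks. For a single sample per update, Marshall and Mickelin [4] derive the Kaczmarz step sizes that optimize a bound on the error.

The closest work on exact learning curves is that of Manoel, Krzakala, Tramel and Zdeborová [5], which builds on assumed density filtering [6]. They treat disjoint mini-batches of size proportional to $L$ and characterize the best procedure among those that pass only posterior marginals between batches. The increment $1/(1+a)$ in our regularization rule also appears in their recursion. The idea of keeping a few samples exactly, and absorbing each into an approximate posterior when it is dropped, appears in variational continual learning [7].

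Lower bounds against arbitrary memory-limited regression algorithms were proved in [8], [9]. The strongest we know of for this design is [10]: with noiseless data and $O(L^2)$ bits, accuracy $\epsilon$ requires $\Omega(L\log(1/\epsilon))$ samples. These results give orders of growth and limit the total memory. Our filters may hold $\Theta(L^2)$ exact real numbers at every moment, and we seek the exact leading term. Unlike [10], we do not treat noiseless data.

Under (1), our contributions are:

1. the learning curve of IML-APA, with its overlapping windows, for an oracle-free regularization sequence (Theorem 1);
2. a matching lower bound for all $(P,B)$-filters with $B=o(L^2)$, including those that select their samples from the data (Theorem 2);
3. a proof that, for $T=O(L)$ and $B=o(L^2)$, every nearly optimal sliding-window filter outputs nearly the same vector as IML-APA (Theorem 3).

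The lower bound uses the posterior score, as the van Trees inequality does, and an entropy bound on selection bias in the manner of Russo and Zou [11]. The new ingredient is a decomposition of the IML-APA error into the score, multiplied by an observable matrix, and a remainder that is nearly uncorrelated with anything the filter can compute.

### C. Notation

For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle G,G'\rangle=\operatorname{tr}(G^\top G')$. For a random scalar or vector, $\|\mathbf v\|_{\rm rms}=(\mathrm E\|\mathbf v\|^2)^{1/2}$. We write $A_{t:j}=A_t\cdots A_j$, with the empty product equal to $I$, and $\Pi_t=A_{t:1}$. The letter $K$ denotes a constant that depends only on $a_0$ and $\bar\alpha$ and may change from line to line. Finally,
$$
p_t=\min\{t,P\},\qquad s=1+\frac TL,\qquad \eta=\frac{\sqrt{B+L\log L}}{L}.
$$

### D. Organization of this paper

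Section II gives a deterministic energy bound for IML-APA. Section III defines the regularization sequence, states the theorems and draws their consequences. The proofs are in Section IV, and Section V concludes. The appendix solves the recursion for the learning curve.

## II. Worst-case behavior of IML-APA

This section makes no statistical assumptions. Take any sets with $\mathcal U_1=\emptyset$ and $\mathcal U_{t+1}\subseteq\mathcal U_t\cup\{t\}$, and any sequence $0<\delta_1\le\delta_2\le\cdots$. Let $U_t$ have columns $\mathbf x_u$, $u\in\mathcal U_t$, and put
$$
Q_t=(\delta_tI+U_tU_t^\top)^{-1},\qquad R_t=(Q_t^{-1}+\mathbf x_t\mathbf x_t^\top)^{-1}.
$$
Consider the recursion
$$
\mathbf w_0=\mathbf 0,\qquad \mathbf w_t=\mathbf w_{t-1}+R_t\mathbf x_t\,(y_t-\mathbf x_t^\top\mathbf w_{t-1}).\tag{2}
$$
For a sliding window this is IML-APA [1, Sec. IV] with $c_t=1/\delta_t$. We index it so that $\mathbf w_t$ is the estimate after $t$ samples.

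Let $\mathbf e_t=\mathbf w_t-\mathbf w^*$ and $A_t=I-R_t\mathbf x_t\mathbf x_t^\top=R_tQ_t^{-1}$. Then
$$
\mathbf e_t=A_t(\mathbf e_{t-1}+Q_t\mathbf x_tz_t),\tag{3}
$$
and the definitions give
$$
A_tQ_tA_t^\top+R_t\mathbf x_t\mathbf x_t^\top R_t=R_t,\qquad \delta_tR_t\preceq\delta_{t+1}Q_{t+1}.\tag{4}
$$
The matrix $A_t$ is in general not symmetric and can lengthen vectors. It is nevertheless a contraction between the norms defined by
$$
W_t=(I+U_tU_t^\top/\delta_t)^{1/2}\succeq I,\qquad W_1=I.
$$

**Lemma 1.** *Let $\mathcal D_t=(\mathcal U_t\cup\{t\})\setminus\mathcal U_{t+1}$. For all inputs and all noise values,*
$$
\|W_{t+1}\mathbf e_t\|^2+\frac1{\delta_t}\sum_{u\in\mathcal D_t}(\mathbf x_u^\top\mathbf e_t)^2\le\|W_t\mathbf e_{t-1}\|^2+\frac{z_t^2}{\delta_t}.\tag{5}
$$
*Moreover, $\|W_{t+1}A_tW_t^{-1}\|\le1$.*

*Proof.* The nonnegative quadratic function
$$
\mathbf e\mapsto(\mathbf e-\mathbf e_{t-1})^\top Q_t^{-1}(\mathbf e-\mathbf e_{t-1})+(z_t-\mathbf x_t^\top\mathbf e)^2
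$$
has Hessian $2R_t^{-1}$ and minimizer $\mathbf e_t$. Its value at $\mathbf e=\mathbf 0$ is therefore at least $\mathbf e_t^\top R_t^{-1}\mathbf e_t$. Dividing by $\delta_t$ and using $\delta_{t+1}\ge\delta_t$ gives (5). The same algebra applies with any vector in place of $\mathbf e_{t-1}$ and with $z_t=0$, which gives the last claim. ∎

For a sliding window and constant $\delta$, summing (5) yields
$$
\sum_{t=P}^T(\mathbf x_{t-P+1}^\top\mathbf e_t)^2\le\delta\|\mathbf w^*\|^2+\sum_{t=1}^Tz_t^2 .
$$
At $P=1$ this is the $H^\infty$ bound for NLMS of Hassibi, Sayed and Kailath [12].

## III. Learning curve and optimality of IML-APA

We first motivate the choice of $\delta_t$. The proofs do not rely on this paragraph. Suppose $R_t$ is the error covariance given the buffer, and a regressor $\mathbf x$ is about to be discarded. Write $R_t=(C^{-1}+\mathbf x\mathbf x^\top)^{-1}$. Once $\mathbf x$ is forgotten, the covariance should be averaged over it:
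$$
\mathrm E_{\mathbf x}R_t\approx C-\frac{C^2}{1+\operatorname{tr}C}\approx\Big(C^{-1}+\frac{I}{1+\operatorname{tr}C}\Big)^{-1}.
$$
So forgetting a sample preserves the form of the covariance and adds $1/(1+\text{misalignment})$ to the regularization.

Accordingly, set $\delta_1=L/a_0$, and for $t\ge1$ define $a_t>0$ and $\delta_{t+1}$ by
$$
\frac L{a_t}=\delta_t+\frac{p_t}{1+a_t},\qquad
\delta_{t+1}=\begin{cases}\delta_t,&t<P,\\[2pt] \delta_t+\dfrac1{1+a_t},&t\ge P.\end{cases}\tag{6}
$$
The first relation is the Marchenko–Pastur equation for $\operatorname{tr}R_t$. It has a unique positive root because $a\mapsto\delta_ta+p_ta/(1+a)$ is increasing. Since $\delta_t$ and $p_t$ are nondecreasing, $a_t$ is nonincreasing, and $a_t\le a_0$.

The oracle in [1] sets $\delta$ equal to $L$ divided by the current misalignment. Rule (6) uses the predicted misalignment and subtracts $p_t/(1+a_t)$, which accounts for the information already present in the buffer.

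**Theorem 1.** *Under (1), let $\mathbf w_T$ be the output of IML-APA with a sliding window and regularization (6). For every $T\ge1$,*
$$
\Big|\,\mathrm E\|\mathbf w_T-\mathbf w^*\|^2-a_T\Big|\le\frac KL\,a_T .
$$

By rotational invariance, $\mathrm E[\Pi_T^\top\Pi_T]$ is a multiple of $I$. Hence Theorem 1 also holds for each fixed $\mathbf w^*$ with $\|\mathbf w^*\|^2=a_0$. Apart from its window, IML-APA carries only its $L$ coefficients. Section IV-C shows that rounding them gives a $(P,KL\log(L+T))$-filter that obeys the same estimate.

**Theorem 2.** *Under (1), for every $T\ge1$, every $(P,B)$-filter satisfies*
$$
\mathrm E\|\hat{\mathbf w}_T-\mathbf w^*\|^2\ge\Big(1-K\min\{s^{3/2}\eta,\ \eta^{1/3}\}\Big)\,a_T .
$$

If $L\to\infty$ and $B=o(L^2)$, then $\eta\to0$ and the factor tends to one uniformly in $T$. The theorem covers rules that keep the samples with the largest residuals, the largest leverages, or the best-conditioned Gram matrix. To leading order, none of them beats the sliding window.

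**Theorem 3.** *Under (1), let a sliding-window $(P,B)$-filter have finite mean-square error. Put $\Delta=\|\hat{\mathbf w}_T-\mathbf w_T\|_{\rm rms}$, with $\mathbf w_T$ as in Theorem 1. Then*
$$
\Big|\,\mathrm E\|\hat{\mathbf w}_T-\mathbf w^*\|^2-a_T-\Delta^2\Big|\le K\,(s\eta\Delta+s^2\eta^2).
$$

Thus, for $T=O(L)$ and $B=o(L^2)$, the excess misalignment of such a filter is asymptotically its mean squared distance from IML-APA. Its possible gain over $a_T$ is only $O((B+L\log L)/L^2)$.

### A. Initial steps

For $T\le P$ nothing has been discarded, and IML-APA is exactly regularized least squares. Equation (6) then reads
$$
\frac TL=\frac1{a_T}-\frac1{a_0}+1-\frac{a_T}{a_0}.\tag{7}
$$

### B. The value of a stored sample

Let $\alpha=P/L$ and $b=a_P$, so that $1/b=1/a_0+\alpha/(1+b)$. Lemma 5 in the appendix shows that $|T-L\,n_\alpha(a_T)|\le K$ for all $T\ge P$, where
$$
n_\alpha(a)=\frac1a-\frac1{a_0}+1-\frac b{a_0}+\log\frac ba-\alpha\log\frac{1+b}{1+a}.\tag{8}
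$$
By Theorems 1 and 2, $L\,n_\alpha(a)$ is asymptotically the least number of samples needed to reach a fixed misalignment $a\le b$, when $L\log L\ll B\ll L^2$. Also, $a_T\sim L/T$ as $T\to\infty$.

The partial derivative of (8) in $b$ vanishes by the equation defining $b$. Therefore
$$
-\frac{d}{d\alpha}\,n_\alpha(a)=\log\frac{1+b}{1+a}.
$$
On the optimal curve, one more buffer position saves $\log\frac{1+b}{1+a}$ new samples. This is the logarithm of the factor by which the output error power falls after the buffer first fills.

For $a_0=100$, the value used in the i.i.d. experiment of [1], and target $a=1$, evaluating (7) and (8) gives:

| $P/L$ | $\to0$ | $1/4$ | $1/2$ | $1$ | all samples kept |
|---|---|---|---|---|---|
| $T/L$ | 5.60 | 4.65 | 3.78 | 2.49 | 1.98 |

### C. Block updates versus incremental updates

Let $\alpha<1$. A block update moves the estimate within the span of $P$ new regressors. Whatever its regularization, it leaves at least a fraction $1-\alpha$ of the mean misalignment. To reach a fixed target from a large $a_0$, ML-APA therefore needs
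$$
\frac TL\ge\frac{\alpha}{-\log(1-\alpha)}\log a_0-O(1),
$$
whereas $n_\alpha(a)=(1-\alpha)\log a_0+O(1)$. The second coefficient is strictly smaller. At $\alpha=1/2$ the two are $0.72$ and $0.5$.

## IV. Proof of the main results

We use three standard facts. In the first two, $\mathbf x$ is a standard Gaussian vector.

- **(F1)** If $\phi$ is $\ell$-Lipschitz, then $\mathrm P(|\phi(\mathbf x)-\mathrm E\phi|>u)\le2e^{-u^2/(2\ell^2)}$ [13]. Consequently, the largest of $n$ such deviations has root mean square $O(\ell\sqrt{\log 2n})$.
- **(F2)** If $\psi$ is smooth and integrable, then $\mathrm Ee^{\psi(\mathbf x)-\mathrm E\psi}\le\mathrm Ee^{\pi^2\|\nabla\psi(\mathbf x)\|^2/8}$. This is the Maurey–Pisier inequality [14].
- **(F3)** An integer-valued variable $n$ has entropy at most $\frac12\log\big(2\pi e(\mathrm En^2+\frac1{12})\big)$ nats [15].

From now on $\delta_t$ is given by (6). We have $\delta_t\ge L/a_0+(t-P)_+/(1+a_0)$ and $L/a_t\le L/a_0+t$. Since $P\le\bar\alpha L$, it follows that
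$$
\frac{L+t}K\le\delta_t\le\frac L{a_t}\le K(L+t),\qquad \sum_{t\ge1}\delta_t^{-k}\le KL^{1-k}\quad(k=2,3,4).\tag{9}
$$

### A. Discarding one sample

Call a buffer *full* if $|\mathcal U_t|=p_t-1$ for all $t$. For a full buffer, $R_t=Q_{t+1}$ when $t<P$. At each time $t\ge P$, exactly one index $d_t\in\mathcal U_t\cup\{t\}$ is discarded. For such $t$, define
$$
C_t=(\delta_tI+U_{t+1}U_{t+1}^\top)^{-1},\qquad h_t(\mathbf x)=\frac{\mathbf x\mathbf x^\top}{1+\mathbf x^\top C_t\mathbf x},\qquad\theta_t=\frac1{1+a_t}.
$$
Let $\bar h_t$ be the average of $h_t(\mathbf x)$ over a standard Gaussian $\mathbf x$ with $C_t$ held fixed, and let $N_t=\theta_t(I+\theta_tC_t)^{-1}-\bar h_t$. We have $R_t=C_t-C_th_t(\mathbf x_{d_t})C_t$ and $Q_{t+1}=(C_t^{-1}+\theta_tI)^{-1}$. Hence
$$
R_t-Q_{t+1}=C_t\big[N_t+\bar h_t-h_t(\mathbf x_{d_t})\big]C_t.\tag{10}
$$
Put $N_t=0$ for $t<P$.

**Lemma 2.** *Let $\zeta_t=|\operatorname{tr}R_t-a_t|+\|N_t\|$. For a sliding window, $\|\zeta_t\|_{\rm rms}\le K/\delta_t$. For any full buffer, however it depends on the data, $\|\zeta_t\|_{\rm rms}\le K\sqrt L/\delta_t$.*

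*Proof.* Write $\delta=\delta_t$ and $g(u)=1/(1+u)$. Let $0\prec C\preceq I/\delta$ be fixed. Since $|g''|\le2$ on $[0,\infty)$,
$$
|\mathrm E_{\mathbf x}\,g(\mathbf x^\top C\mathbf x)-g(\operatorname{tr}C)|\le\operatorname{Var}(\mathbf x^\top C\mathbf x)\le 2L/\delta^2\le K/\delta.\tag{11}
$$
Also, adding $\mathbf x\mathbf x^\top$ to $C^{-1}$ lowers the trace of the inverse by $\mathbf x^\top C^2\mathbf x/(1+\mathbf x^\top C\mathbf x)\le1/\delta$.

Fix a set of $p_t$ indices. Let $X$ hold the corresponding regressors, and put $R=(\delta I+XX^\top)^{-1}$. The gradient of $\operatorname{tr}R$ in $X$ is $-2R^2X$, and $\|R^2X\|_F^2\le\operatorname{tr}R^3$. So $\operatorname{tr}R$ is Lipschitz with constant $\ell=2\sqrt L\,\delta^{-3/2}\le K/\delta$.

Let $\bar r=\mathrm E\operatorname{tr}R$, and let $C^{(u)}$ be $R$ with the column $\mathbf x_u$ omitted. Taking the trace of $R(\delta I+XX^\top)=I$ gives
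$$
L=\delta\operatorname{tr}R+\sum_u\big(1-g(\mathbf x_u^\top C^{(u)}\mathbf x_u)\big).
$$
By (11), the rank-one bound and (F1),
$$
\big|L-\delta\bar r-p_t(1-g(\bar r))\big|\le Kp_t/\delta\le K .
$$
The function $u\mapsto\delta u+p_t(1-g(u))$ has slope at least $\delta$ and equals $L$ at $a_t$. Thus $|\bar r-a_t|\le K/\delta$.

A sliding window is a fixed index set, so (F1) gives $\|\operatorname{tr}R_t-a_t\|_{\rm rms}\le K/\delta$. A data-dependent window is one of at most $2^t$ sets. In that case (F1) and $t\le K\delta$ give the bound $K/\delta+K\ell\sqrt t\le K\sqrt L/\delta$.

It remains to bound $N_t$. In an eigenbasis of $C_t$, sign symmetry makes $\bar h_t$ diagonal. Writing $g=g(\mathbf x^\top C_t\mathbf x)$, Gaussian integration by parts gives
$$
(\bar h_t)_{ii}=\mathrm E_{\mathbf x}g-2(C_t)_{ii}\,\mathrm E_{\mathbf x}[x_i^2g^2].
$$
So $\|\bar h_t-(\mathrm E_{\mathbf x}g)I\|\le2/\delta$. Moreover, $\|\theta_t(I+\theta_tC_t)^{-1}-g(a_t)I\|\le1/\delta$. With (11) and the rank-one bound, this gives $\|N_t\|\le K/\delta+|\operatorname{tr}R_t-a_t|$ on every sample path. ∎

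### B. Proof of Theorem 1

The window slides, so $d_t=t-P+1$ and the matrices $A_t$ depend only on the regressors. Let $\Sigma_t$ be the conditional mean of $\mathbf e_t\mathbf e_t^\top$ given all regressors. Then $\Sigma_0=Q_1$, and (3) and (4) give $\Sigma_t-R_t=A_t(\Sigma_{t-1}-Q_t)A_t^\top$. Therefore
$$
\Sigma_T-R_T=\sum_{t=P}^{T-1}A_{T:t+1}(R_t-Q_{t+1})A_{T:t+1}^\top .
$$
Neither $A_{T:t+1}$ nor $C_t$ involves $\mathbf x_{d_t}$, so the term $\bar h_t-h_t$ in (10) contributes zero in expectation. Also $C_t^2\preceq(K/\delta_t)Q_{t+1}$. Hence
$$
\big|\mathrm E\|\mathbf e_T\|^2-\mathrm E\operatorname{tr}R_T\big|\le\sum_{t=P}^{T-1}\frac K{\delta_t}\,\mathrm E\Big[\|N_t\|\operatorname{tr}\big(A_{T:t+1}Q_{t+1}A_{T:t+1}^\top\big)\Big].\tag{12}
$$

Fix $i\ge1$, and put $Z_u=A_{u-1:i}Q_iA_{u-1:i}^\top$ for $u\ge i$. We claim that
$$
\mathrm E[Z_u\mid U_i,U_u]\preceq KQ_u.\tag{13}
$$
By (4), $Z_u\preceq(\delta_u/\delta_i)Q_u$ on every path. This proves (13) for $u\le i+P-1$, because then $\delta_u\le\delta_i+P\le K\delta_i$.

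Now let $u\ge i+P-1$, and suppose that (13) holds at $u$ with a constant $\rho$. The new regressor $\mathbf x_u$ is independent of $(Z_u,U_i,U_u)$, so (4) gives $\mathrm E[Z_{u+1}\mid U_i,U_u,\mathbf x_u]\preceq\rho R_u$. The discarded regressor has index $u-P+1\ge i$ and is independent of $(U_i,U_{u+1})$. By (10),
$$
\mathrm E[Z_{u+1}\mid U_i,U_{u+1}]\preceq\rho\,(Q_{u+1}+C_uN_uC_u).
$$
Since $h_u(\mathbf x)\succeq(1-\|\mathbf x\|^2/\delta_u)\mathbf x\mathbf x^\top$, we have $N_u\preceq I-\bar h_u\preceq\frac{L+2}{\delta_u}I$. So $\rho$ grows by a factor of at most $1+KL/\delta_u^2$. The product of these factors is bounded by (9), which proves (13).

The matrix $N_t$ is a function of $U_{t+1}$. Apply (13) in (12) with $i=t+1$ and $u=T+1$, and use $\operatorname{tr}Q_{T+1}\le L/\delta_T$. By Lemma 2 and (9),
$$
\big|\mathrm E\|\mathbf e_T\|^2-a_T\big|\le\frac K{\delta_T}+\frac{KL}{\delta_T}\sum_t\delta_t^{-2}\le\frac K{\delta_T}\le\frac KL\,a_T.\qquad∎
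$$

### C. What a filter can remember

Fix $T$ and a $(P,B)$-filter. We enlarge the filter in three ways without changing its output.

First, we make its buffer full by keeping samples that it would have dropped. Another $P$ bits mark those that the original filter still holds. Second, we add the history of discarded indices to the state. This history has at most $P^T$ values.

Third, let $\mathbf w_t$ denote recursion (2), with regularization (6), run on *this filter's own buffer*. All matrices and errors below refer to that recursion. We add to the state a version $\tilde{\mathbf w}_t$ whose coordinates are rounded, after every update, to multiples of $(L+T)^{-3}$.

If $\mathbf r_u$ are the rounding errors, then $\tilde{\mathbf w}_t-\mathbf w_t=\sum_{u\le t}A_{t:u+1}\mathbf r_u$. Lemma 1 gives $\|A_{t:u+1}\|\le\|W_{u+1}\|$, and $\|W_{u+1}\|^2\le1+m\sum_{v\le T}\|\mathbf x_v\|^2$. It follows that
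$$
\|\tilde{\mathbf w}_t-\mathbf w_t\|_{\rm rms}\le K/(L+T)\qquad(t\le T).\tag{14}
$$
Summing (5) gives $\mathrm E\|\mathbf e_t\|^2\le a_0+mT$. By (F3), $\tilde{\mathbf w}_t$ therefore has entropy at most $KL\log(L+T)$. Together with (14) and (9), this proves the remark on rounding after Theorem 1.

Let $\mu_j$ be the enlarged state just before time $j$, for $1\le j\le T+1$. Its entropy in nats is at most a number $H$ with $H+L\le KsL^2\eta^2$. Define
$$
\mathcal S_j=\sigma\big(\mathbf w^*,\ \omega,\ \mu_j,\ (\mathbf x_u,z_u)_{u\in\mathcal U_j}\big),\qquad F_j=m\Pi_{j-1}-Q_j,\qquad D_j=\mathrm E[W_jF_j\mid\mathcal S_j].
$$
The next lemma shows that little of $F_j$ can be predicted from what the filter holds, even with knowledge of $\mathbf w^*$.

**Lemma 3.** *For $1\le j\le T+1$, $\ \mathrm E\|D_j\|_F^2\le K(H+L)/L^3\le Ks\eta^2/L$.*

*Proof.* By Lemma 1, $\|W_j\Pi_{j-1}\|\le1$. Also $\|W_jQ_j\|\le1/\delta_j\le m$. Hence $\|D_j\|\le2m$.

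We have $F_1=0$ and $F_{t+1}=A_tF_t+R_t-Q_{t+1}$. Put $J_t=W_jA_{j-1:t+1}C_t$. Then (10) gives $W_jF_j=V+Y$, where
$$
V=\sum_{t=P}^{j-1}J_tN_tC_t,\qquad Y=\sum_{t=P}^{j-1}J_t\big[\bar h_t-h_t(\mathbf x_{d_t})\big]C_t .
$$
Since $W_{t+1}^2\preceq(\delta_tC_t)^{-1}$, Lemma 1 gives $\|J_t\|\le\|W_{t+1}C_t\|\le1/\delta_t$. By Lemma 2 and (9),
$$
(\mathrm E\|V\|_F^2)^{1/2}\le\sqrt L\sum_t\delta_t^{-2}\cdot\frac{K\sqrt L}{\delta_t}\le\frac KL.\tag{15}
$$

*A fixed value of the state.* Let $\mu$ be a possible value of $\mu_j$. It specifies the indices $d_P,\dots,d_{j-1}$. Define $Y_\mu$ on the whole probability space by the formula for $Y$, using these deterministic indices. We can write $D_j=G_{\mu_j}$, where $G_\mu$ is a function of $\mathbf w^*$, $\omega$ and the samples that $\mu$ retains, and $\|G_\mu\|\le2m$. We do not condition on the event $\mu_j=\mu$. Thus the vectors $\mathbf x_{d_t}$ are independent standard Gaussians, independent of $G_\mu$.

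Consider the $t$th term of $\langle G_\mu,Y_\mu\rangle$, and drop subscripts. It equals $\mathrm E_{\mathbf x}\psi-\psi(\mathbf x_{d_t})$, where
$$
\psi(\mathbf x)=\frac{(GC\mathbf x)^\top J\mathbf x}{1+\mathbf x^\top C\mathbf x}.
$$
None of $G$, $C$, $J$ involves $\mathbf x_{d_u}$ for $u\le t$. Differentiating, and using $\|C\mathbf x\|^2\le\mathbf x^\top C\mathbf x/\delta_t$ and $2k/(1+k)^2\le\frac12$, we get
$$
\|\nabla\psi(\mathbf x)\|\le\delta_t^{-1}\Big(\tfrac32\|G^\top J\mathbf x\|+\|GC\mathbf x\|\Big).
$$
So $\|\nabla\psi\|^2\le\mathbf x^\top S\mathbf x$ with $S=\delta_t^{-2}\big(\frac92J^\top GG^\top J+2CG^\top GC\big)$. This matrix satisfies $\operatorname{tr}S\le7\delta_t^{-4}\|G\|_F^2$ and $\|S\|\le28m^6$.

For $\beta\ge0$ with $\beta\|S\|\le\frac14$, we have $\mathrm Ee^{\beta\mathbf x^\top S\mathbf x}\le e^{2\beta\operatorname{tr}S}$. Hence (F2) gives
$$
\mathrm E_{\mathbf x}e^{\lambda(\mathrm E_{\mathbf x}\psi-\psi)}\le\exp\big(18\lambda^2\delta_t^{-4}\|G\|_F^2\big)\qquad\text{for }0\le\lambda\le\frac1{12m^3}.
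$$
Let $v=18\sum_t\delta_t^{-4}$ and $\lambda=\min\{1/(12m^3),\,1/(4v)\}$. By (9), $\lambda\ge L^3/K$. Integrating out $\mathbf x_{d_P},\mathbf x_{d_{P+1}},\dots$ in that order yields
$$
\mathrm Ee^{\Psi_\mu}\le1,\qquad\text{where }\Psi_\mu=\lambda\langle G_\mu,Y_\mu\rangle-\lambda^2v\|G_\mu\|_F^2 .
$$

*The actual state.* Let $q$ be the probability mass function of $\mu_j$. Then
$$
\mathrm E\big[q(\mu_j)e^{\Psi_{\mu_j}}\big]\le\sum_\mu q(\mu)\,\mathrm Ee^{\Psi_\mu}\le1.
$$
Jensen's inequality gives $\mathrm E\Psi_{\mu_j}\le H$. Since $Y=Y_{\mu_j}$, it follows that
$$
\mathrm E\langle D_j,Y\rangle\le KH/L^3+\tfrac14\mathrm E\|D_j\|_F^2 .
$$
By (15), $\mathrm E\langle D_j,V\rangle\le K/L^2+\frac14\mathrm E\|D_j\|_F^2$. The two left-hand sides add up to $\mathrm E\|D_j\|_F^2$, and the lemma follows. ∎

The next lemma is an approximate orthogonality principle for the error $\mathbf e_T$.

**Lemma 4.** *Let $\tau=m\,\mathrm E\operatorname{tr}\Pi_T$. Then $|\tau-a_T|\le K\sqrt s\,\eta$. Moreover, let $\mathbf f$ be any square-integrable vector that the enlarged filter can output at time $T$, and let $\kappa\in\{0,1\}$. Then*
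$$
\big|\mathrm E\langle\mathbf f-\kappa\mathbf w^*,\mathbf e_T\rangle-\kappa\tau\big|\le Ks\eta\,\|\mathbf f-\kappa\mathbf w^*\|_{\rm rms}.\tag{16}
$$

*Proof.* We have $m\Pi_T=Q_{T+1}+F_{T+1}$ and
$$
|\operatorname{tr}Q_{T+1}-\operatorname{tr}R_T|\le1/\delta_T+L/\delta_T^2\le K/L.
$$
By Lemma 2, $\mathrm E|\operatorname{tr}R_T-a_T|\le K/\sqrt L\le K\eta$. The matrix $W_{T+1}$ is $\mathcal S_{T+1}$-measurable, so Lemma 3 gives
$$
|\mathrm E\operatorname{tr}F_{T+1}|=|\mathrm E\operatorname{tr}(W_{T+1}^{-1}D_{T+1})|\le\sqrt L\,(\mathrm E\|D_{T+1}\|_F^2)^{1/2}\le K\sqrt s\,\eta .
$$
This proves the first claim.

Put $\boldsymbol\xi=-\mathbf w^*/m+\sum_{j\le T}\mathbf x_jz_j$. Unrolling (3) and using $m\Pi_T=A_{T:j}(Q_j+F_j)$ gives
$$
\mathbf e_T=-\Pi_T\mathbf w^*+\sum_{j=1}^TA_{T:j}Q_j\mathbf x_jz_j
=m\Pi_T\boldsymbol\xi-\sum_{j=1}^TA_{T:j}F_j\mathbf x_jz_j.\tag{17}
$$

*The score term.* Condition on $\omega$ and all observations $(\mathbf x_j,y_j)_{j\le T}$. Then $\mathbf w^*$ is Gaussian with some mean $\bar{\mathbf w}$ and covariance $\Gamma=(I/m+\sum_{j\le T}\mathbf x_j\mathbf x_j^\top)^{-1}$, and $\boldsymbol\xi=-\Gamma^{-1}(\mathbf w^*-\bar{\mathbf w})$. The conditioning fixes both $\mathbf f$ and $\Pi_T$. Therefore
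$$
\mathrm E\langle\mathbf f-\kappa\mathbf w^*,\,m\Pi_T\boldsymbol\xi\rangle=\kappa\tau .
$$

*The remainder.* Fix $j\le T$. The quantities $\mathbf f-\kappa\mathbf w^*$, $A_{T:j}$, $W_j$, $\mathbf x_j$ and $z_j$ are determined by $\mathcal S_j$ together with $(\mathbf x_u,z_u)_{u\ge j}$. The latter variables are independent of $(\mathcal S_j,F_j)$. So in the expected inner product with $\mathbf f-\kappa\mathbf w^*$, we may replace $F_j$ by $W_j^{-1}D_j$. Doing this for each $j$ turns the last sum in (17) into $\mathbf v_T$, where
$$
\mathbf v_0=\mathbf 0,\qquad\mathbf v_j=A_j\big(\mathbf v_{j-1}+W_j^{-1}D_j\mathbf x_jz_j\big).
$$
By Lemma 1, $\|W_{j+1}\mathbf v_j\|\le\|W_j\mathbf v_{j-1}+D_j\mathbf x_jz_j\|$. The pair $(\mathbf x_j,z_j)$ is independent of $(W_j\mathbf v_{j-1},D_j)$, so
$$
\mathrm E\|W_{j+1}\mathbf v_j\|^2\le\mathrm E\|W_j\mathbf v_{j-1}\|^2+\mathrm E\|D_j\|_F^2 .
$$
By Lemma 3, $\mathrm E\|\mathbf v_T\|^2\le KTs\eta^2/L\le Ks^2\eta^2$. The Cauchy–Schwarz inequality now gives (16). ∎

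### D. Proofs of Theorems 2 and 3

Put $r=\|\mathbf e_T\|_{\rm rms}$ and $\hat r=\|\hat{\mathbf w}_T-\mathbf w^*\|_{\rm rms}$. We may assume that $\hat r$ is finite. Let $\varepsilon=Ks\eta$, with $K$ large enough that $\varepsilon$ bounds both the coefficient in (16) and the rounding error (14).

*Proof of Theorem 2.* By (9), $a_T\ge1/(Ks)$, so Lemma 4 gives $|\tau/a_T-1|\le Ks^{3/2}\eta$. We first show that
$$
\hat r^2\ge(1-Ks^{3/2}\eta)\,a_T.\tag{18}
$$
This is trivial unless $s^{3/2}\eta$ is below a small constant, so we may assume $\tau\ge a_T/2$.

Apply (16) with $\kappa=1$ and $\mathbf f=\tilde{\mathbf w}_T$. With (14), this gives $r^2\le\tau+2\varepsilon r+\varepsilon^2$, and hence $r\le\sqrt\tau+3\varepsilon$. Next apply it with $\kappa=1$ and $\mathbf f=\hat{\mathbf w}_T$. This gives
$$
\tau\le\hat r\,(r+\varepsilon)\le\hat r\,(\sqrt\tau+4\varepsilon).
$$
Thus $\hat r^2\ge\tau(1-8\varepsilon/\sqrt\tau)$. Since $\varepsilon/\sqrt\tau\le Ks^{3/2}\eta$, (18) follows.

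For long horizons we compare with the estimator that sees all the data. As in [1, Theorem 2], Jensen's inequality gives
$$
\hat r^2\ge\mathrm E\operatorname{tr}\Gamma\ge \frac{L}{1/m+T}.
$$
On the other hand, (6), the monotonicity of $a_t$, and (9) give
$$
\frac L{a_T}\ge\frac1m+\sum_{t=1}^T\frac1{1+a_t}\ge\frac1m+T-\sum_{t=1}^Ta_t\ge\frac1m+T-KL\log s .
$$
Therefore $\hat r^2/a_T\ge1-K(\log s)/s\ge1-Ks^{-3/4}$. Combining this with (18) completes the proof, because
$$
\min\{s^{3/2}\eta,\ s^{-3/4}\}\le(s^{3/2}\eta)^{1/3}(s^{-3/4})^{2/3}=\eta^{1/3}.\qquad∎
$$

*Proof of Theorem 3.* The buffer is a sliding window, so $\mathbf w_T$ is the estimate of Theorem 1. Thus $r\le K$ and $|r^2-a_T|\le K/L$. Expanding the square,
$$
\hat r^2=r^2+\Delta^2+2\,\mathrm E\langle\hat{\mathbf w}_T-\mathbf w_T,\mathbf e_T\rangle .
$$
Apply (16) with $\kappa=0$ and $\mathbf f=\hat{\mathbf w}_T-\tilde{\mathbf w}_T$. With (14), the last expectation is at most $\varepsilon(\Delta+\varepsilon)+K/L$ in absolute value. Since $1/L\le K\eta^2$, the theorem follows. ∎

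## V. Conclusions

In model (1), with fixed signal-to-noise ratio and $P=O(L)$, IML-APA with regularization (6) is asymptotically optimal among filters that keep $P$ samples of their choice and $o(L^2)$ other bits. It needs no oracle, and its learning curve is given by (7) and (8).

The constants depend on $a_0$ and have not been optimized, so the theorems cover neither the noiseless case nor any particular practical filter length. The buffer must contain raw samples, and a compressed summary of the same size may do better. The independence of the regressors also matters for the lower bound: on a tapped delay line, the first $O(L)$ samples consist of only $O(L)$ numbers. Whether Theorem 1 extends to delay lines remains open.

## Appendix: Solution of the recursion

**Lemma 5.** *For every $T\ge P$, $\ |T-L\,n_\alpha(a_T)|\le K$.*

*Proof.* Let $t>P$ and $\gamma_t=a_{t-1}-a_t\ge0$. Substitute $\delta_t=L/a_t-P/(1+a_t)$, and the same expression at $t-1$, into $(1+a_{t-1})(\delta_t-\delta_{t-1})=1$. This gives
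$$
1=L\Big(\frac1{a_t}-\frac1{a_{t-1}}\Big)+\frac{L\gamma_t}{a_t}-\frac{P\gamma_t}{1+a_t}.\tag{19}
$$
The last two terms add up to $\delta_t\gamma_t\ge0$. So the first term is at most $1$, which means that $\gamma_t/a_t\le a_{t-1}/L\le K/(L+t)$.

Replace $\gamma_t/a_t$ by $\log(a_{t-1}/a_t)$, and $\gamma_t/(1+a_t)$ by $\log\frac{1+a_{t-1}}{1+a_t}$. Since $0\le u-\log(1+u)\le u^2/2$ for $u\ge0$, this changes (19) by at most $KL/(L+t)^2$. These errors sum to at most $K$. Summing over $P<t\le T$ gives
$$
\Big|\,T-P-L\Big(\frac1{a_T}-\frac1b+\log\frac b{a_T}\Big)+P\log\frac{1+b}{1+a_T}\,\Big|\le K .
$$
Finally, (7) at $T=P$ gives $P=L(1/b-1/a_0+1-b/a_0)$. Substituting this for the first $P$ above proves the lemma. ∎
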